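# Nearly Minimal Steiner Trees from Short Labels in Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Summary.** Fix an integer $h$ and a number $0<\varepsilon\le 1$. Let $G$ be a connected graph with no $K_h$ minor, whose edges have positive integer lengths of sum at most $\Phi$. We show how to give each vertex, in polynomial time, a label of $O(\log^2\Phi)$ bits with the following property. For every set $S$ of vertices, the labels of $S$ alone yield a Steiner tree for $S$ of length at most $1+\varepsilon$ times the minimum. The tree is described by $O(|S|)$ pairs of vertices to be joined by shortest paths, and it is found in $O(|S|(\log^2|S|+\log\log\Phi))$ time. The algorithms are deterministic, and the constants depend on $h$ and $\varepsilon$. In particular, the Steiner tree problem has a polynomial time approximation scheme on every family of graphs that excludes a fixed minor.

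## Introduction

Let $G=(V,E,d)$ be a connected undirected graph on $n$ vertices, where $d$ gives each edge a positive integer *length*. We write $d(u,v)$ for the distance between $u$ and $v$, and we let $\Phi\ge4$ be an upper bound on the sum of all lengths. A machine word has $O(\log\Phi)$ bits, and logarithms are to base 2. For $K\subseteq V$, let $\operatorname{smt}(K)$ be the least length of a tree in $G$ that contains $K$. Given a set $S$ of at least two *terminals*, the Steiner tree problem asks for such a tree of length $D_{\rm MIN}=\operatorname{smt}(S)$.

A *minor* of a graph is obtained from a subgraph by contracting disjoint connected *branch sets*. It has *depth* $s$ if every branch set has radius at most $s$. A family of graphs has *bounded expansion* if the ratio of edges to vertices in its depth $s$ minors is bounded by a function of $s$. It has *linear expansion* if this ratio is $O(s+1)$. Except in Theorem 2, $G$ has no $K_h$ minor, where $h\ge3$ is fixed. Planar graphs satisfy this with $h=5$.

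Kou, Markowsky and Berman [1] compute the distances between terminals, take a minimal spanning tree for these distances, and replace its edges by shortest paths. Their ratio is $2(1-1/l)$, where $l$ is the number of leaves of a minimal tree, and it is attained even on planar graphs. Their method has a useful feature: once distances are available, the choice of the tree involves only $S$ and not the rest of $G$.

Algorithms with better ratios work on the whole graph for each new $S$. In general graphs the ratio $\ln4+\varepsilon$ of [3] has recently been improved [4], and a ratio below $96/95$ is NP-hard [2]. The ratio $1+\varepsilon$ is attainable in $O(n\log n)$ time for planar graphs [5] and graphs of bounded genus [6]. For an arbitrary excluded minor, the best approximation scheme known to us takes quasi-polynomial time [7].

We shall show that, when a minor is excluded, one can have the ratio $1+\varepsilon$ and still look only at the terminals. Each vertex receives a label of $O(\log\Phi)$ words before $S$ is known, and the tree is computed from the labels of $S$ in time nearly linear in $|S|$. The constants grow very rapidly with $1/\varepsilon$, and we make no claim of practicality.

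For $|S|=2$, such labels are the approximate distance labels of Thorup [8] and of Abraham and Gavoille [9]. Combined with [1], they give the ratio $2+\varepsilon$ for every $S$. We know of no better ratio for short labels, or for a data structure of nearly linear size with query time nearly linear in $|S|$, even in planar graphs. The same ratio appears in work on changing terminal sets [10, 11]. Peleg [12] introduced Steiner labels, with exact answers on trees and a logarithmic ratio in general graphs. Cygan et al. [13] studied Steiner tree queries in doubling metrics.

Our proof uses the shortcut partitions of Chang et al. [14], the theorem of Borchers and Du [15], and shifting in the manner of Baker [19]. The idea of ordering the clusters of a minor-free metric so that few are weakly reachable is due to Bourneuf and Pilipczuk [16]. Lemma 1 extends a result of Har-Peled and Quanrud [18] to allow sets of unbounded radius. Lemma 2 is a form of the tree closure lemma of Eiben et al. [17] in which the closure is fixed in advance, one vertex at a time.

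## Labeling Algorithm

Suppose that the vertices of a graph are linearly ordered. Let $R_s(v)$ be the set of vertices $u$ for which some path from $v$ to $u$ has at most $s$ edges and has $u$ as its smallest vertex. Note that $v\in R_s(v)$. The *cluster graph* of a vertex partition has one vertex for each part, or *cluster*. Two clusters are adjacent when an edge joins them.

We use four known results.

**(A)** [14] There is an integer $\beta=\beta(h)\ge1$ with the following property. Given a $K_h$-minor-free graph with edge lengths and a number $\rho>0$, one can partition its vertices in polynomial time so that each cluster induces a connected subgraph of diameter at most $\rho$, and any two vertices at distance at most $\rho$ lie in clusters at most $\beta$ edges apart in the cluster graph.

**(B)** Graphs that exclude a fixed minor have a bounded ratio of edges to vertices [20], and hence bounded expansion. For a family of bounded expansion and a fixed $s$, one can find in linear time an order in which all sets $R_s(v)$ have bounded size [21].

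**(C)** In a family of linear expansion closed under subgraphs, every graph on $m$ vertices has a balanced separator of size $O(m^{1-\alpha})$, for some fixed $\alpha>0$ [22]. By the usual recursion [23], for every $\eta>0$ there is a $b$ such that the removal of at most $\eta m$ vertices leaves components of at most $b$ vertices.

**(D)** [15] For every integer $\kappa\ge1$, there is a family $\mathcal K$ of subsets of $S$, each of size at most $2^\kappa$, which forms a connected hypergraph on $S$ and satisfies $\sum_{K\in\mathcal K}\operatorname{smt}(K)\le(1+1/\kappa)D_{\rm MIN}$.

Let $a$ be the least power of two with $a\ge4\beta+4$, and put

$$k=2^{\lceil3/\varepsilon\rceil},\qquad p=5k,\qquad \lambda=\lceil60k^2a/\varepsilon\rceil,\qquad r=\beta(2a2^\lambda+3).$$

Let $c$ be the bound on $|R_r(v)|$ that (B) gives for $K_h$-minor-free graphs. From now on, "bounded" and $O(\cdot)$ allow dependence on $h$ and $\varepsilon$ only.

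The following procedure is used both to make the labels and to read them. It assigns to each vertex a small subgraph, so that any tree with few edges can be replaced using only the subgraphs of its terminals.

**Procedure CLOSE**

INPUT: a graph $F$ with edge lengths, from a family of bounded expansion

OUTPUT: a subgraph $F_v$ of bounded size for each vertex $v$

*Step 1.* Order the vertices by (B) so that the sets $R_p(v)$ are bounded. At each vertex $u$, create an empty *entry* for every pair $(W,q)$ with $u\in W\subseteq R_p(u)$ and $1\le q\le p$. The entry will hold a connected subgraph that contains $W$ and has at most $q$ edges. It keeps the shortest subgraph offered to it.

*Step 2.* Offer each edge $\{u,v\}$ to the entry $(\{u,v\},1)$.

*Step 3.* Take the vertices $u$ in decreasing order. For each nonempty collection of subgraphs held at $u$, form their union $U$. Offer $U$ to every existing entry $(W,q)$ with $W\subseteq V(U)\cap(R_p(u)\setminus\{u\})$ and $q\ge|E(U)|$.

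*Step 4.* Let $F_v$ consist of $v$ and all subgraphs held at vertices of $R_p(v)$.

Each union in Step 3 is connected, since all its members contain $u$. The work at each vertex is bounded, so CLOSE takes linear time.

**Algorithm L**

INPUT: the graph $G$

OUTPUT: a label for each vertex

Perform the following steps for each integer *scale* $i$ with $-\lambda\le i\le\lceil\log\Phi\rceil+2\lambda$. Put $\rho=2^i$.

*Step 1.* Apply (A) to the spanning subgraph of $G$ formed by the edges of length at most $\rho$. Let $\Gamma_0$ be its cluster graph. Let $\Gamma\supseteq\Gamma_0$ be the cluster graph of the same partition in $G$. Write $Y(v)$ for the cluster of $v$. In each cluster $X$ choose a vertex $z_X$, which also serves as its name.

*Step 2.* The graph $\Gamma$ is a minor of $G$. Order it by (B) so that $|R_r(Y)|\le c$ for all $Y$, and put $A_X=\{Y:X\in R_r(Y)\}$. In the subgraph of $G$ induced by the clusters of $A_X$, find a shortest path tree $T_X$ rooted at $z_X$.

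*Step 3.* Form a graph $F$ on the clusters. For each $X\in R_r(Y)\setminus\{Y\}$, it has an edge $\{Y,X\}$ whose length is the distance from $z_Y$ to $z_X$ in $T_X$.

*Step 4.* Apply CLOSE to $F$.

*Step 5.* In block $i$ of the label of $v$, record $v$, $Y(v)$ and $F_{Y(v)}$. For each $X\in R_r(Y(v))$, also record $X$ and $\operatorname{hop}(v,X)$, the least number of edges on a path from $Y(v)$ to $X$ in $\Gamma_0[A_X]$. This number is infinite if there is no such path.

A path that witnesses $X\in R_r(Y)$ lies entirely in $A_X$. Hence $\Gamma[A_X]$ is connected and has radius at most $r$, and $T_X$ is well defined. Each cluster belongs to at most $c$ of the sets $A_X$. Lemma 1 will show that the graphs $F$ have bounded expansion. Thus each block has a bounded number of words, and Algorithm L takes polynomial time.

## Query Algorithm

Two terminals are *linked* at scale $i$ if their clusters are at most $2\beta$ edges apart in $\Gamma_0$. Lemma 4 will show that the labels reveal whether two terminals are linked. It will also show that terminals at distance at most $2^i$ are linked, and that linked terminals are at distance at most $a2^i$. We charge a link the length $a2^i$.

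Let $\mathcal P_i$ be the partition of $S$ into the components, or *classes*, of the graph of links at scale $i$. For $i<0$ the classes are single terminals. Since $a\le2^\lambda$, each class of $\mathcal P_{i+\lambda}$ is a union of classes of $\mathcal P_i$, which we call its *children*.

The algorithm connects the children of each class separately. It reduces this task to a graph whose size is proportional to the number of children. It then cuts that graph into bounded pieces, solves the pieces exactly, and repairs the cuts with links.

**Algorithm Q**

INPUT: the labels of the vertices of $S$

OUTPUT: a list of pairs of vertices that connects $S$, each charged at least the distance between its ends

*Step 1.* Fix $t_0\in S$. For every other terminal $t$, use bisection between $-1$ and $\lceil\log\Phi\rceil$ to find $i(t)$ such that $t$ and $t_0$ are linked at scale $i(t)$ but not at scale $i(t)-1$. Put

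$$I=\max_t i(t)+\log a,\qquad I_0=\max\{-1,\ I-\lceil\log(6a^2|S|/\varepsilon)\rceil\}.$$

*Step 2.* For each $\sigma\in\{0,\dots,\lambda-1\}$, build a list by Steps 3 and 4. Use the scales $i_j=I_0-\sigma+j\lambda$ for $0\le j\le J$, where $J$ is least with $i_J\ge I$.

*Step 3.* Start the list with a spanning forest of the links at scale $i_0$.

*Step 4.* For each $i=i_j$ with $j<J$, and each class $C\in\mathcal P_{i+\lambda}$ with $N\ge2$ children, do the following.

- (a) Take the union of the graphs $F_{Y(t)}$, $t\in C$, recorded at scale $i$. Add a new vertex for each child $P$, and join it to $Y(t)$ by an edge of length $2^i$ for each $t\in P$. Merge duplicate edges and call the result $F'$.
- (b) Apply CLOSE to $F'$. Let $F''$ be the union of the subgraphs $F'_P$ over all children $P$. It has size $O(N)$.
- (c) By Lemma 3, find a set $Z$ of at most $N/(a2^\lambda)$ vertices such that each component of $F''-Z$ has bounded size and a bounded number of incident edges. Add one child to $Z$.
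- (d) For each component of $F''-Z$, find by exhaustive search a shortest set of edges, each with an end in the component, that joins every child in the component to $Z$. Put these edges on the list. An edge $\{Y,X\}$ is listed as $\{z_Y,z_X\}$, and an edge $\{P,Y(t)\}$ as $\{t,z_{Y(t)}\}$. Each is charged its length in $F''$.
- (e) The edges chosen in (d) divide the children into at most $|Z|$ connected groups. Join these groups by adding at most $|Z|-1$ links of scale $i+\lambda$.

*Step 5.* Output the list with the least total charge, and call this charge $D_Q$.

Step 1 takes $O(|S|\log\log\Phi)$ time. The other steps use $O(\log|S|)$ scales. At each scale, we sort the names in the relevant blocks in $O(|S|\log|S|)$ time. By Lemmas 1, 3 and 4, the remaining work at that scale is linear in $|S|$. The total time is therefore $O(|S|(\log^2|S|+\log\log\Phi))$. For a fixed $\sigma$, the numbers $N-1$ sum to less than $|S|$, so the list has $O(|S|)$ pairs.

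## Example

Let $G$ have vertices $x,y,z,w$. The three edges at $w$ have length 1, and the other three edges have length 2. Let $S=\{x,y,z\}$. The spanning tree method may return two long edges, of total length 4, whereas the star at $w$ has length 3.

At scale $-1$ the clusters are single vertices and $F=G$. Suppose that CLOSE uses the order $x<y<z<w$. Then $w$ belongs to none of $R_p(x)$, $R_p(y)$, $R_p(z)$, so labels that recorded only distances to these sets would not reveal it. When $w$ is processed, however, its three edges are combined and offered to the entry $(\{x,y,z\},3)$, which is held at $z$. The star thus enters the label of $z$.

## Worst Case Performance of Algorithm Q

We first show that all the auxiliary graphs are sparse. The difficulty is that a child may extend over an arbitrarily large distance, so $F'$ need not exclude any fixed minor.

**Lemma 1.** *Let $\Gamma$ have no $K_h$ minor. Let $H$ be a graph in which each vertex $x$ is assigned a nonempty connected set $A_x\subseteq V(\Gamma)$, so that adjacent vertices have intersecting sets. Suppose that each set is designated small or large, and that*

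*(i) each small set induces a graph of radius at most $r$, and each vertex of $\Gamma$ lies in at most $c$ small sets;*

*(ii) the large sets are pairwise disjoint.*

*Then the family of all such graphs $H$ has linear expansion.*

*Proof.* We use random sampling as in [24], followed by an argument about disjoint paths similar to one in [25].

Let $M$ be a depth $s$ minor of $H$, with branch sets $B_u$. For each $u$, fix a vertex $q_u$ of $\Gamma$ in the set assigned to the center of $B_u$. For an edge $e=\{u,v\}$ of $M$, the two centers are joined by a path $x_1,\dots,x_m$ in $B_u\cup B_v$ with $m\le2s+2$. Concatenating paths inside $A_{x_1},\dots,A_{x_m}$, we obtain a walk $P_e$ from $q_u$ to $q_v$ in $\Gamma$. We choose each portion that belongs to a small set to have at most $2r+1$ vertices, and we call the vertices of these portions *exposed*.

A vertex $w\ne u,v$ of $M$ *threatens* $e$ if an exposed vertex of $P_e$ lies in $A_x$ for some $x\in B_w$. At most $g=(2s+2)(2r+1)(c+1)$ vertices threaten $e$. Select the vertices of $M$ independently with probability $1/g$. Let $M'$ consist of the selected vertices and those edges between them that no selected vertex threatens. Since $(1-1/g)^g\ge1/4$,

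$$\mathbb E|V(M')|=\frac{|V(M)|}{g},\qquad \mathbb E|E(M')|\ge\frac{|E(M)|}{4g^2}.$$

If edges $e,f$ of $M'$ have no common end, then $P_e$ and $P_f$ are disjoint. Indeed, a common vertex exposed on one walk would make an end of the other edge a threat. A common vertex exposed on neither walk would lie in two different large sets.

We claim that $M'$ has no $K_{h^2}$ minor. Otherwise it has as a minor the graph $K_h$ with every edge subdivided twice. Attach each subdividing vertex to its neighboring original vertex. This gives disjoint connected subgraphs $C_1,\dots,C_h$ of $M'$, each with at least one edge, and edges $e_{ij}$ from $C_i$ to $C_j$, no two of which share an end.

Let $U_i$ be the union of the walks $P_e$ for $e\in E(C_i)$. The sets $U_i$ are connected and pairwise disjoint. The walk $P_{e_{ij}}$ meets $U_i$ and $U_j$, avoids every other $U_l$, and avoids the other connecting walks. Thus $\Gamma$ has a $K_h$ minor, which proves the claim.

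By (B), $|E(M')|\le\gamma|V(M')|$ for some $\gamma=\gamma(h)$. Taking expectations gives $|E(M)|\le4\gamma g|V(M)|$. □

The family in Lemma 1 is closed under subgraphs. It contains $F$, with the sets $A_X$ as small sets, because an edge $\{Y,X\}$ with $X\in R_r(Y)$ has $Y\in A_Y\cap A_X$.

It also contains $F'$, and hence $F''$. To see this, assign to a child $P$ the union of the balls of radius $\beta$ in $\Gamma_0$ around the clusters $Y(t)$, $t\in P$. Two such balls meet exactly when their terminals are linked. These unions are therefore connected and pairwise disjoint, and they serve as the large sets. For an edge $\{P,Y(t)\}$, both assigned sets contain $Y(t)$.

**Lemma 2.** *Let CLOSE be applied to a graph $F$. Let $T$ be a tree in $F$ with at most $p$ edges, and let $K$ be a nonempty subset of $V(T)$. Then $\bigcup_{v\in K}F_v$ has a connected subgraph that contains $K$ and exceeds $T$ neither in length nor in number of edges.*

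*Proof.* Call a tree with between 1 and $p$ edges a *bridge* if each of its inner vertices is greater than all its leaves. If a bridge $B$ has leaf set $W$ and $q$ edges, then $W\subseteq R_p(\max W)$, so the entry $(W,q)$ exists. We show by induction on $q$ that this entry finally holds a subgraph no longer than $B$.

For $q=1$ this follows from Step 2. Otherwise let $u$ be the smallest inner vertex. Splitting $B$ at $u$ gives bridges with fewer edges, each having $u$ as its greatest leaf. Their entries are held at $u$ and are final when $u$ is processed. The union of their contents contains $W$, has at most $q$ edges, and is no longer than $B$. Since $W\subseteq R_p(u)\setminus\{u\}$, this union is offered to $(W,q)$.

Now prune $T$ until all its leaves lie in $K$. The case of a single vertex is trivial. Mark a vertex $z$ of $T$ if, for some $t\in K$, it is the smallest vertex on the path in $T$ from $t$ to $z$. In that case $z\in R_p(t)$. Every vertex of $K$ is marked. Split $T$ at the marked vertices into pieces whose leaves are marked and whose inner vertices are not.

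Every piece is a bridge. For suppose that its smallest inner vertex $u$ is less than one of its leaves $z$, and let $t$ be a vertex that caused $z$ to be marked. The path from $t$ to $u$ is contained in the union of the paths from $t$ to $z$ and from $z$ to $u$. Its smallest vertex is therefore $u$, so $u$ is marked, a contradiction.

Replace each piece by the content of its entry. That entry is held at a marked vertex, so its content lies in $F_t$ for some $t\in K$. The union of the replacements has the required properties. □

**Lemma 3.** *Fix $0<\eta<1$. Given a graph on $m$ vertices from the family of Lemma 1, one can find in linear time at most $\eta m$ vertices whose removal leaves components of bounded size, each with a bounded number of incident edges. The bounds may depend on $\eta$.*

*Proof.* We use the greedy method of [26]. The graph has $O(m)$ edges, so for a suitable constant $\Delta\ge1$ at most $\eta m/2$ vertices have degree above $\Delta$. Remove them.

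Consider any induced subgraph of the remainder, with $m'>0$ vertices. Apply (C) to it with $\eta/(4\Delta)$ in place of $\eta$. The resulting components have at most $b$ vertices each and at least $m'/2$ vertices in all. Their numbers of outside neighbors sum to at most $\eta m'/4$. Hence the subgraph has a connected set $X$ of at most $b$ vertices with at most $\eta|X|/2$ outside neighbors.

Repeatedly find such a set, remove its neighbors, and set $X$ aside as a finished component. This removes at most $\eta m/2$ further vertices. Since degrees are bounded, we can test in bounded time whether a given vertex lies in a suitable $X$. Each repetition changes the answer for only a bounded number of vertices, so the total time is linear. □

We next relate the labels to distances in $G$.

**Lemma 4.** *At any scale $i$, with $\rho=2^i$, the following statements hold.*

*(i) Terminals at distance at most $\rho$ are linked, and linked terminals are at distance at most $a\rho$.*

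*(ii) Whether two terminals are linked can be decided from their labels in bounded time. A spanning forest of the links can be found by sorting followed by $O(|S|)$ operations.*

*(iii) If $u,v\in V$ and $d(u,v)\le a2^\lambda\rho$, then $Y(u)$ and $Y(v)$ are joined in $F$ by a path with at most two edges and length at most $d(u,v)+a\rho$.*

*Proof.* A path of length at most $\rho$ uses only edges of length at most $\rho$. The first assertion of (i) thus follows from (A).

Terminals $t,t'$ are linked if and only if some $X$ recorded in both labels satisfies

$$\operatorname{hop}(t,X)+\operatorname{hop}(t',X)\le2\beta. \tag{1}$$

Sufficiency is clear. For necessity, take the smallest cluster $X$ on a path of at most $2\beta\le r$ edges from $Y(t)$ to $Y(t')$ in $\Gamma_0$. The whole path lies in $A_X$.

The distance from $t$ to $z_X$ in $T_X$ is at most $(2\operatorname{hop}(t,X)+1)\rho$. So (1) gives a walk from $t$ to $t'$ in $T_X$ of length at most $(4\beta+2)\rho\le a\rho$. This completes (i).

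Condition (1) is the test required in (ii). For each recorded $X$, choose a terminal $t_X$ that minimizes $\operatorname{hop}(\cdot,X)$. If $t,t'$ satisfy (1), then each satisfies it together with $t_X$. It therefore suffices to examine the $O(|S|)$ pairs $\{t,t_X\}$.

For (iii), let $\pi$ be a shortest path from $u$ to $v$. Choose vertices $u=u_0,u_1,\dots,u_m=v$ along $\pi$ as follows. If the next edge is longer than $\rho$, cross it. Otherwise advance as far as possible within length $\rho$. Any two consecutive moves cover more than $\rho$, so $m\le2a2^\lambda+1$.

Let $U$ be the set of clusters within $\beta$ edges in $\Gamma_0$ of some $Y(u_j)$. By (A), $U$ contains every cluster that meets $\pi$. Moreover, consecutive clusters $Y(u_j)$ are at most $\beta$ edges apart in $\Gamma[U]$. Hence $\Gamma[U]$ has diameter at most $\beta(m+2)\le r$. If $X$ is the smallest member of $U$, it follows that $U\subseteq A_X$. In particular, each of $Y(u)$ and $Y(v)$ equals $X$ or is adjacent to it in $F$.

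Within the clusters of $U$, the vertex $z_X$ is at distance at most $(2\beta+1)\rho$ from some $u_j$. The vertices $z_{Y(u)}$ and $z_{Y(v)}$ are within $\rho$ of $u$ and $v$ inside their clusters. The route through $X$ in $F$ therefore has length at most $d(u,v)+2\rho+2(2\beta+1)\rho\le d(u,v)+a\rho$. □

The error in (iii) does not depend on $\lambda$, although the range of distances does. This is what allows us to choose $\lambda$ large.

**Lemma 5.** *Consider Step 4 of Algorithm Q for a class $C$ with $N\ge2$ children, and put $\rho=2^i$. Let $\mathcal A$ be a family of subsets of $C$ which, together with the children, forms a connected hypergraph on $C$. Suppose that $|K|\le k$ and $\operatorname{smt}(K)\le a2^\lambda\rho$ for all $K\in\mathcal A$. Then Step 4 connects the children at a charge of at most*

$$\sum_{K\in\mathcal A}\operatorname{smt}(K)+4ka(N-1)\rho .$$

*Proof.* By discarding unnecessary sets, we may assume that $|\mathcal A|\le N-1$.

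Let $K\in\mathcal A$. A minimal Steiner tree for $K$ splits into fewer than $2k$ paths at its terminals and branching vertices. Apply Lemma 4(iii) to the ends of each path. We obtain a tree in $F$ that contains the clusters $Y(t)$, $t\in K$, has at most $4k$ edges, and has length at most $\operatorname{smt}(K)+2ka\rho$.

By Lemma 2, such a tree also exists in $\bigcup_{t\in K}F_{Y(t)}\subseteq F'$. Attach to it the children that meet $K$, using at most $k$ edges of length $\rho$. The resulting tree has at most $p=5k$ edges. By Lemma 2 applied to $F'$, these children are connected in $F''$ at length at most $\operatorname{smt}(K)+3ka\rho$.

Taking the union over $\mathcal A$, we see that $F''$ has a tree $T^*$ that contains all the children and has length at most

$$\sum_{K\in\mathcal A}\operatorname{smt}(K)+3ka(N-1)\rho .$$

This tree meets $Z$, because $Z$ contains a child. For each component of $F''-Z$, the edges of $T^*$ with an end in that component are a feasible choice in (d). These edge sets are disjoint for different components. So (d) is charged at most the length of $T^*$.

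The links of scale $i+\lambda$ connect $C$, so (e) can be carried out. Its charge is at most $(|Z|-1)a2^\lambda\rho\le N\rho\le ka(N-1)\rho$. □

We can now prove the main result.

**Theorem 1.** *Fix $h$ and $0<\varepsilon\le1$. Let $G$ be a connected $K_h$-minor-free graph with positive integer edge lengths of sum at most $\Phi$. Algorithm L computes labels of $O(\log^2\Phi)$ bits in polynomial time. For every set $S$ of at least two vertices, Algorithm Q uses only the labels of $S$, runs in $O(|S|(\log^2|S|+\log\log\Phi))$ time, and returns $O(|S|)$ pairs of vertices that connect $S$. The distances of these pairs sum to at most $D_Q$, and*

$$D_{\rm MIN}\le D_Q\le(1+\varepsilon)D_{\rm MIN}.$$

*Proof.* The bounds on size and time were obtained after the descriptions of the algorithms.

By Lemma 4(i), $2^{i(t)-1}<d(t,t_0)\le a2^{i(t)}$. Thus every terminal is within $2^I$ of $t_0$, and $\mathcal P_{i_J}$ consists of the single class $S$. We also have $2^I<2aD_{\rm MIN}$. If $I_0=-1$, Step 3 adds nothing. Otherwise its charge is at most

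$$|S|\,a2^{I_0}\le\frac{\varepsilon2^I}{6a}\le\frac{\varepsilon}{3}D_{\rm MIN}. \tag{2}$$

Take the family $\mathcal K$ of (D) with $\kappa=\lceil3/\varepsilon\rceil$. For every integer $i$, let $n_i$ be the number of sets $K\in\mathcal K$ with $\operatorname{smt}(K)>2^i$. Summing a geometric series for each $K$ gives

$$\sum_i n_i2^i\le2\sum_{K\in\mathcal K}\operatorname{smt}(K)\le4D_{\rm MIN}. \tag{3}$$

Since $\mathcal K$ connects $S$, the sets with $\operatorname{smt}(K)\le2^i$ leave at most $1+kn_i$ components on $S$. By Lemma 4(i), each of these sets lies within one class of $\mathcal P_i$. In particular,

$$|\mathcal P_i|-1\le kn_i. \tag{4}$$

Fix $\sigma$ and two consecutive scales $i=i_j$ and $i'=i+\lambda$. Let $\mathcal K_j$ consist of the sets $K\in\mathcal K$ with $2^i<\operatorname{smt}(K)\le2^{i'}$. The classes of $\mathcal P_i$ absorb all cheaper sets. Hence these classes, together with $\mathcal K_j$, leave at most $1+kn_{i'}$ components on $S$. Each component lies within a class of $\mathcal P_{i'}$.

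It follows that a total of at most $kn_{i'}$ links of scale $i'$ suffices to finish connecting every class of $\mathcal P_{i'}$. Regard each of these links as a set $K$ of size two, with $\operatorname{smt}(K)\le a2^{i'}$. For each class $C$ with at least two children, apply Lemma 5 to the members of $\mathcal K_j$ and the added links that lie in $C$. By (4), the numbers $N-1$ sum to at most $kn_i$. So Step 4 succeeds at scale $i$, and its total charge there is at most

$$\sum_{K\in\mathcal K_j}\operatorname{smt}(K)+ka\,n_{i'}2^{i'}+4k^2a\,n_i2^i .$$

By induction on $j$, the list connects every class of $\mathcal P_{i_j}$, and finally $S$. Each pair is charged at least its distance, so $D_Q\ge D_{\rm MIN}$.

The families $\mathcal K_j$ are disjoint. Summing over $j$ and using (2) and (D), we find that the list for $\sigma$ has charge at most

$$\Bigl(1+\frac{2\varepsilon}{3}\Bigr)D_{\rm MIN}+5k^2a\sum_{j=0}^{J}n_{i_j}2^{i_j}.$$

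Different values of $\sigma$ use disjoint sets of scales. By (3), for at least one of the $\lambda$ values the last term is at most $20k^2aD_{\rm MIN}/\lambda\le\varepsilon D_{\rm MIN}/3$. The theorem follows. □

Each listed pair is joined, within its charge, by one or two paths to the root of a tree $T_X$. At each scale a vertex lies in at most $c$ of these trees. By keeping their parent pointers, which take $O(n\log\Phi)$ words in all, we can write out the paths in bounded time per edge. Taking a spanning tree of their union and pruning it, as in [1], gives the following.

**Corollary.** *For fixed $h$ and $0<\varepsilon\le1$, a Steiner tree of length at most $(1+\varepsilon)D_{\rm MIN}$ in a $K_h$-minor-free graph with positive integer edge lengths can be found in deterministic polynomial time. The degree of the polynomial does not depend on $\varepsilon$.*

Finally, Theorem 1 covers every minor-closed family for which such labels can exist. The negative half of the next statement is the standard counting bound for distances (see [27]).

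**Theorem 2.** *Let $\mathcal G$ be a minor-closed family of graphs, and fix $0<\varepsilon\le1$. The connected graphs of $\mathcal G$, with arbitrary positive integer lengths, admit labels of $(\log\Phi)^{O(1)}$ bits that determine $\operatorname{smt}(S)$ within a factor $1+\varepsilon$ for every $S$ if and only if $\mathcal G$ is not the family of all graphs.*

*Proof.* If $\mathcal G$ omits some graph, it excludes some $K_h$ as a minor, and Theorem 1 applies.

Otherwise consider the bipartite graphs with two fixed sides of $n/2$ vertices that contain a fixed spanning tree. Give all edges length 1 and take $\Phi=n^2$. There are $2^{n^2/4-n+1}$ such graphs. For $u,v$ on opposite sides, $\operatorname{smt}(\{u,v\})$ is 1 if they are adjacent and at least 3 if they are not. The $n$ labels therefore determine the graph, so some label must have $\Omega(n)$ bits. □
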